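# Two-Sample Rank Tests: What Does It Cost Not to Know the Alternative?

Claude

*Autonomous unpublished manuscript*

## Abstract

For every pair of continuous distributions on the line there is a most powerful rank test, but constructing it requires knowing the pair. We determine how many samples a single test needs to match all of these tests at once. If the test that knows the pair has error probabilities at most $\delta$ with $n$ samples, then

$$\Theta\left(n^{5/4}\big/\log^{1/4}(1/\delta)\right)$$

samples are necessary and sufficient, uniformly over $2^{-n}\le\delta\le1/3$. No density, smoothness or shape assumption is made. The upper bound is achieved by a polynomial-time rank test that compares subsequences of the sorted source labels. The lower bound holds for all tests, including those that use the observed values. This settles, for continuous ordered data, the competitive testing question that Acharya et al. (2011, 2012) introduced for unordered alphabets.

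## 1 Introduction

Two-sample tests decide whether two data sets come from the same distribution. They are used to detect shifts in model scores, to compare generated and real data, and to evaluate experiments. Often only the order of the observations is meaningful, and the decision should not change under an increasing transformation of the scale. This leads to *rank tests*, such as the Wilcoxon, Kolmogorov–Smirnov and runs tests. Each is sensitive to some alternatives and nearly blind to others.

A natural benchmark is an *oracle* that knows both distributions and chooses the best rank test for them. We ask for one test that succeeds on every pair on which the oracle succeeds with $n$ samples. The oracle chooses among all functions of the ranks, and the distributions may differ on arbitrarily fine scales. We show that the required sample size nevertheless has a simple form.

**Paper Outline:** Section 2 summarizes the results, and Section 3 discusses earlier work. Section 4 defines the problem. Section 5 develops the two tools behind the upper bound. Sections 6 and 7 give the lower and upper bounds. The proofs are in the appendices.

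## 2 Summary of Contributions and Methods

Let $N(n,\delta)$ be the smallest sample size at which one test has error at most $\delta$ on every pair for which an $n$-sample rank test has error at most $\delta$. We obtain:

- A characterization of $N(n,\delta)$ up to absolute constants, from constant to exponentially small error.
- A lower bound in which the oracle gains by tracking the random drift between ranks and quantiles. The tracking determines the dependence on $\delta$.
- An explicit rank test that attains the bound.
- A variance bound for a subsequence statistic that requires no regularity of the distributions.

**Table 1:** Samples needed to match an $n$-sample oracle.

| Setting | Lower bound | Upper bound | Source |
|---|---|---|---|
| Unordered alphabet, constant error, logarithms omitted | $n^{7/6}$ | $n^{3/2}$ | Acharya et al. (2012) |
| Continuous data, constant error | $\Omega(n^{5/4})$ | $O(n^{5/4})$ | Theorems 3, 4 |
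| Continuous data, $2^{-n}\le\delta\le\frac13$ | $\Omega\big(n^{5/4}/\log^{1/4}\frac1\delta\big)$ | $O\big(n^{5/4}/\log^{1/4}\frac1\delta\big)$ | Theorems 3, 4 |

The exponent has an intuitive explanation. Among $n$ points, a rank determines a quantile to within about $n^{-1/2}$. The oracle can therefore distinguish about $\sqrt n$ locations, and it knows which distribution is larger at each. A test that does not know these signs pays the square root of their number, a factor $n^{1/4}$.

The main difficulty is to show that no other use of the ranks gives the oracle a larger advantage. We localize the oracle's information to intervals in which it is bounded both above and below. On such an interval, we estimate the information with a U-statistic. Its variance is controlled by counting the distinguishable configurations of a few inserted points.

## 3 Related Work

Hoeffding (1951) gave the distribution of the ranks under an alternative, which determines the most powerful rank test. Lehmann (1953) computed the power for particular families. Adaptive rank tests estimate a score function from the data (Neuhaus, 1987; Janic-Wróblewska and Ledwina, 2000). Their guarantees are asymptotic. Janssen (2000) showed that any test has substantial local power in only finitely many directions. These results do not bound the sample size needed to match the oracle uniformly over all pairs.

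The competitive formulation is due to Acharya et al. (2011, 2012), which is the closest work to ours. Their oracle is invariant under relabelings of a discrete alphabet. Such an oracle learns nothing from continuous data, where all observations are distinct, so their bounds do not transfer to ranks. We know of no earlier bounds for the rank version.

Minimax testing measures difficulty by a distance and a structural class. Examples include bounded support (Chan et al., 2014), few crossings of the densities (Diakonikolas et al., 2015), and smoothness (Ingster and Suslina, 2003). Diakonikolas and Kane (2016) give a closeness test that adapts to unknown discrete distributions. Our alternatives are defined only by the existence of a successful rank test.

Several ingredients are standard. Mixtures over random signs are a classical lower bound method (Ingster and Suslina, 2003; Paninski, 2008). Scanning over paths was studied by Arias-Castro et al. (2008), and multiscale testing by Dümbgen and Spokoiny (2001). Our statistic is a subsequence kernel in the spirit of Lodhi et al. (2002). The count of about $n^{j/2}$ distinguishable multinomial laws with $j$ parameters, and the associated Dirichlet integral, come from universal coding (Krichevsky and Trofimov, 1981; Rissanen, 1984).

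## 4 Problem Formulation, Notation and Definitions

All distributions are atomless distributions on $\mathbb R$, unless stated otherwise. A test with sample size $n$ receives $n$ independent observations from each of $p$ and $q$. Label these observations $+1$ and $-1$, respectively. The *word* of a set of labeled points is its sequence of labels in increasing order of position. A *rank test* is a possibly randomized function of the word. When $p=q$, the law of the word does not depend on the common distribution.

A pair $(p,q)$ is *$(n,\delta)$-distinguishable* if some rank test with sample size $n$ rejects with probability at most $\delta$ when the distributions are equal, and at least $1-\delta$ under $(p,q)$. Let $N(n,\delta)$ be the smallest $N$ for which a single test with sample size $N$, not necessarily a rank test,

- rejects with probability at most $\delta$ whenever $p=q$, and
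- rejects with probability at least $1-\delta$ on every $(n,\delta)$-distinguishable pair.

Logarithms are natural. Throughout, $2^{-n}\le\delta\le1/3$ and $L\triangleq\log(1/\delta)$, so $1<L<n$.

A *labeled point* is drawn by tossing a fair sign $y$ and taking a fresh observation $x$ from the corresponding distribution. Applying the distribution function of $(p+q)/2$ makes $x$ uniform on $[0,1]$ and almost surely preserves the order. In the analysis of the upper bound, intervals and their lengths $|J|$ refer to this scale. The test does not need to know the transformation.

For an interval $J$, let $y\in\{\pm1\}^k$ be the word of $k$ independent labeled points conditioned to lie in $J$. Define

$$W_d(J,k)\triangleq\sum_{S\subseteq[k],\,|S|=d}\Big(E\prod_{i\in S}y_i\Big)^2,\qquad \chi_k(J)\triangleq\sum_{d\ge1}W_d(J,k).$$

By Parseval's identity, $\chi_k(J)$ is the $\chi^2$ divergence of this word from a uniform word. For an intensity $a>0$, define

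$$A(J,a)\triangleq1+E\,\chi_K(J),\qquad K\sim\mathrm{Poi}(a|J|).$$

Thus $A(J,a)-1$ is the same divergence for the points of a Poisson sample that fall in $J$.

We repeatedly use the Cauchy–Schwarz inequality in the form

$$(E_Pf)^2\le\big(1+\chi^2(P\|Q)\big)E_Qf^2.\tag{1}$$

We also use Hoeffding's inequality and the Chernoff bounds. For a binomial or Poisson variable $X$ with mean $\mu\le\mu'$, the latter give $P(X\le\mu/2)\le e^{-\mu/8}$ and $P(X\ge2\mu')\le e^{-\mu'/3}$.

## 5 Useful Methods

### 5.1 Rank Information in an Interval

The first lemma describes how the divergence changes when an interval is split or a sample is thinned. It is proved in Appendix A.

**Lemma 1.**

(a) For $1\le k\le k'$, we have $W_d(J,k)\le(k/k')^dW_d(J,k')$. Consequently, $\chi_k(J)/k$ is nondecreasing in $k$, and $(A(J,a)-1)/a$ is nondecreasing in $a$.

(b) For adjacent intervals, $A(J\cup J',a)\le A(J,a)A(J',a)$. Also, $A(J,a)\le e^{a|J|}$.

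(c) We have $1+\chi_k(J)\le2A(J,k/|J|)$. If $k\ge5a|J|+1$, then $A(J,a)\le\frac32+\chi_k(J)$.

### 5.2 Estimating Information from Subsequences

For two words $\sigma,\sigma'\in\{\pm1\}^M$, define

$$U_k(\sigma,\sigma')\triangleq\binom Mk^{-2}\sum_{\substack{i_1<\dots<i_k\\ i'_1<\dots<i'_k}}\ \prod_{v=1}^k\Big(1+\frac{\sigma_{i_v}\sigma'_{i'_v}}3\Big)-1.\tag{2}$$

A dynamic program over $(v,i_v,i'_v)$ computes $U_k$ in $O(kM^2)$ arithmetic operations.

**Theorem 2.** For every $\Lambda\ge1$ there is a constant $C_\Lambda$ with the following property. Suppose that

$$A(J',2k/|J|)\le\Lambda\quad\text{for every interval }J'\subseteq J.\tag{3}$$

Let $\sigma,\sigma'$ be the words of two independent samples of $M\ge C_\Lambda k^{5/4}$ labeled points from $J$. Then

$$EU_k=\sum_{d\ge1}3^{-d}W_d(J,k)\ge\frac{\chi_k(J)^3}{4\Lambda^2},\qquad \operatorname{Var}U_k\le\frac{C_\Lambda k^{5/4}}M.$$

There are $2^k$ possible words of length $k$, yet order $k^{5/4}$ points suffice. The reason is that the ranks of $j$ inserted points take about $k^j$ values, while only about $k^{j/2}$ configurations of their positions can be told apart. The proof is in Appendix B.

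## 6 Sample Size Lower Bounds

**Theorem 3.** There is an absolute constant $c>0$ such that, for all $n$ and $2^{-n}\le\delta\le1/3$,

$$N(n,\delta)\ge c\,n^{5/4}L^{-1/4}.$$

The overhead $N/n$ is thus at least of order $(n/L)^{1/4}$. It is bounded only when the error is exponentially small in $n$.

To prove the theorem, we split the sorted sample into order $L$ segments, each with $m\asymp n/L$ points. Within a segment, ranks drift from their expected positions by about $\sqrt m$. The oracle searches a grid of offsets with spacing $\sqrt m$, using one offset per segment. Only $e^{O(L)}$ offset sequences are needed, so a union bound over them is affordable at error $e^{-L}$. The oracle can then exploit order $\sqrt{nL}$ signs, none of which is known to a universal test. The details are in Appendix C.

## 7 Sample Size Upper Bounds for a Subsequence Test

**Theorem 4.** There is an absolute constant $C$ such that, for all $n$ and $2^{-n}\le\delta\le1/3$,

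$$N(n,\delta)\le C\,n^{5/4}L^{-1/4}.$$

The bound is achieved by a randomized rank test that depends only on $n$ and $\delta$ and runs in time polynomial in $n$.

The constants in the construction are very large, and we do not optimize them. Put $t=30001$, $a_0=4tn$, $B=\lceil L\rceil$ and $m=a_0/B$. For each depth $l\ge0$, define

$$a_l=2^{l/10}a_0,\qquad\lambda_l=\frac{2^{-l}}B,\qquad\mu_l=2a_l\lambda_l=2m\,2^{-9l/10},\qquad k_l=\lceil5\mu_l\rceil+1.$$

Let $D$ be the smallest integer with $\mu_D\le1/2$, and put $H=B2^D$ and $\gamma=8(D+3)$. Finally, for a sufficiently large absolute constant $C_*$, set

$$\Lambda=\exp(2^{71}),\qquad\theta=\frac1{64\Lambda^2},\qquad a_*=C_*Bm^{5/4},\qquad M_l=\lfloor a_*\lambda_l/4\rfloor.$$

The test shuffles each input sample and proceeds as follows.

1. Draw $\gamma H-1$ labeled points, and cut the line at every $\gamma$-th point in sorted order. Make the resulting $H$ intervals the leaves of $B$ complete binary trees of depth $D$, in order. Identify each node with the union of its leaves.
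2. Draw 34 independent samples, each of $\mathrm{Poi}(a_*)$ labeled points. If more than $68a_*$ points would be needed in total, accept.
3. For each node $J$ at depth $l<D$, select $M_l$ points of $J$ at random from each sample. Group the 34 resulting words into 17 pairs. *Flag* $J$ if $U_{k_l}>\theta$ for at least 9 pairs. If some sample has too few points in $J$, do not flag it.
4. Reject if there are $20B$ pairwise disjoint flagged nodes.

In the analysis, smaller intervals are examined at slowly increasing intensities $a_l$. Consider a node whose information exceeds a fixed threshold, while that of all its descendants does not. The descendants are examined at higher intensities, which forces condition (3) on the node. Theorem 2 then shows that the node is likely to be flagged. Lemma 1 shows that a successful oracle implies the existence of many disjoint nodes of this kind. The proof is in Appendix D.

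## 8 Conclusions

Matching the best rank test for every pair of continuous distributions multiplies the sample size by $\Theta\big((n/\log(1/\delta))^{1/4}\big)$. The worst case already occurs for sinusoidal perturbations with unknown signs. A multiscale subsequence test shows that arbitrary irregular alternatives cost no more, up to a constant factor. The results do not cover tied observations or multivariate ranks. Attaining the optimal order with practical constants also remains open.

## References

- J. Acharya, H. Das, A. Jafarpour, A. Orlitsky, S. Pan. Competitive closeness testing. *COLT*, 2011.
- J. Acharya, H. Das, A. Jafarpour, A. Orlitsky, S. Pan, A. T. Suresh. Competitive classification and closeness testing. *COLT*, 2012.
- E. Arias-Castro, E. Candès, H. Helgason, O. Zeitouni. Searching for a trail of evidence in a maze. *Ann. Statist.*, 2008.
- S.-O. Chan, I. Diakonikolas, G. Valiant, P. Valiant. Optimal algorithms for testing closeness of discrete distributions. *SODA*, 2014.
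- I. Diakonikolas, D. Kane. A new approach for testing properties of discrete distributions. *FOCS*, 2016.
- I. Diakonikolas, D. Kane, V. Nikishkin. Optimal algorithms and lower bounds for testing closeness of structured distributions. *FOCS*, 2015.
- L. Dümbgen, V. Spokoiny. Multiscale testing of qualitative hypotheses. *Ann. Statist.*, 2001.
- W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, 1948.
- W. Hoeffding. "Optimum" nonparametric tests. *Second Berkeley Symposium*, 1951.
- Yu. Ingster, I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.
- A. Janic-Wróblewska, T. Ledwina. Data driven rank test for two-sample problem. *Scand. J. Statist.*, 2000.
- A. Janssen. Global power functions of goodness of fit tests. *Ann. Statist.*, 2000.
- R. Krichevsky, V. Trofimov. The performance of universal encoding. *IEEE Trans. Inf. Theory*, 1981.
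- E. Lehmann. The power of rank tests. *Ann. Math. Statist.*, 1953.
- H. Lodhi, C. Saunders, J. Shawe-Taylor, N. Cristianini, C. Watkins. Text classification using string kernels. *JMLR*, 2002.
- G. Neuhaus. Local asymptotics for linear rank statistics with estimated score functions. *Ann. Statist.*, 1987.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inf. Theory*, 2008.
- J. Rissanen. Universal coding, information, prediction, and estimation. *IEEE Trans. Inf. Theory*, 1984.

## Appendix A: Proof of Lemma 1

**(a)** The word of $k$ points has the law of a uniformly random length-$k$ subsequence of the word of $k'$ points. Let $I$ be the set of selected positions, and let $I_S$ consist of its elements whose ranks in $I$ belong to $S$. Write $c_k(S)=E\prod_{i\in S}y_i$. Then $c_k(S)=E\,c_{k'}(I_S)$, so Jensen's inequality gives

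$$W_d(J,k)\le\sum_{|S'|=d}c_{k'}(S')^2P(S'\subseteq I)\le(k/k')^dW_d(J,k').$$

Summing over $d\ge1$ shows that $\chi_k/k$ is nondecreasing. For $K\sim\mathrm{Poi}(\mu)$, we have $E\chi_K=\mu E[\chi_{K+1}/(K+1)]$. The last expectation is nondecreasing in $\mu$.

**(b)** The Poisson words in $J$ and $J'$ are independent, so the quantities $1+\chi^2$ multiply. Concatenating the words cannot increase the divergence. Also, $1+\chi_k\le2^k$ and $E2^K=e^{a|J|}$.

**(c)** The first claim follows from the monotonicity of $\chi_k$ and the fact that $P(\mathrm{Poi}(k)\ge k)\ge1/2$. For the second, let $\mu=a|J|$. Then

$$A(J,a)\le1+\chi_k+E[2^K;K>k]\le1+\chi_k+2^{-k}e^{3\mu}\le\tfrac32+\chi_k.\qquad\blacksquare$$

## Appendix B: Proof of Theorem 2

Let $\mathcal H$ be $L^2$ of the uniform measure on $\{\pm1\}^k$. Let $\mathcal T$ be the operator that multiplies each Fourier coefficient of degree $d$ by $3^{-d/2}$. We use two standard results.

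*Bonami's inequality* (O'Donnell, 2014, Chapter 9) states that $\|\mathcal Tf\|_4\le\|f\|_2$.

*Hoeffding's decomposition* (Hoeffding, 1948) writes a square-integrable symmetric function $h$ of $\nu$ independent points with law $P$ as a sum of uncorrelated terms:

$$h=\sum_{S\subseteq[\nu]}g_{|S|}(Z_S),\qquad g_j(z)=\int h\ d\Big(\bigotimes_{i\le j}(\delta_{z_i}-P)\otimes P^{\nu-j}\Big).$$

It applies coordinatewise to vector-valued functions. Averaging $h$ over all $\nu$-subsets of $M$ points multiplies the covariance of level $j$ by $\binom\nu j/\binom Mj\le(\nu/M)^j$.

**The mean.** For a word $y$, let $e_y=2^k\mathbf 1_{\{y\}}\in\mathcal H$. Then

$$\langle f,e_y\rangle=f(y),\qquad\langle\mathcal Te_y,\mathcal Te_{y'}\rangle=\prod_i(1+y_iy'_i/3).$$

For a sample of size $M\ge k$, let $h_M$ be the average of $e_y$ over the words of its $k$-subsets. Then $U_k+1=\langle\mathcal Th_M,\mathcal Th'_M\rangle$, where $h'_M$ is an independent copy. The mean of $h_M$ is the density of the $k$-point word, which gives the formula for $EU_k$.

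Put $\nu=2k$. By (3) and Lemma 1(c), $1+\chi_k\le1+\chi_\nu\le2\Lambda$. Write $W_d=W_d(J,k)$. Lemma 1(a) gives $\sum_{d\ge1}2^dW_d\le\chi_\nu$. By Hölder's inequality,

$$\chi_k\le\Big(\sum_{d\ge1}3^{-d}W_d\Big)^{1/3}\Big(\sum_{d\ge1}3^{d/2}W_d\Big)^{2/3}\le(EU_k)^{1/3}(2\Lambda)^{2/3}.$$

This proves the lower bound on the mean.

**Operator norms.** Let $g_j$ be the Hoeffding kernels of $h_\nu$, and set $\Sigma_j=\binom\nu jE[g_j\otimes g_j]$ for $1\le j\le\nu$. Then $\operatorname{Cov}h_\nu=\sum_j\Sigma_j$. For a unit vector $f\in\mathcal H$, Jensen's inequality, (1) and Bonami's inequality give

$$\operatorname{Var}\langle f,\mathcal Th_\nu\rangle\le E\big[(\mathcal Tf)(y)^2\big]\le\sqrt{1+\chi_k}\,\|\mathcal Tf\|_4^2\le\sqrt{2\Lambda}.$$

Since every $\Sigma_j$ is positive semidefinite,

$$\|\mathcal T\Sigma_j\mathcal T\|_{\rm op}\le\sqrt{2\Lambda}.\tag{4}$$

**Traces.** We show that

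$$\operatorname{tr}\Sigma_j\le12\Lambda\,(16\Lambda\sqrt\nu)^j.\tag{5}$$

Fix a unit vector $f$, and let $F=\langle f,h_\nu\rangle$. For labeled points $z=(z_1,\dots,z_j)$ and $Z=(Z_1,\dots,Z_\nu)$, define

$$\Delta(z,Z)=\sum_{S\subseteq[j]}(-1)^{j-|S|}F\big(Z\text{ with }Z_i\text{ replaced by }z_i\text{ for }i\in S\big).$$

Then $\langle f,g_j(z)\rangle=E_Z\Delta(z,Z)$.

Let $E_0$ denote expectation when positions are uniform on $J$ and labels are independent fair signs. Let $F_S$ be the Hoeffding components of $F$ under this law, and put $v_i=\sum_{|S|=i}E_0F_S^2$. The function $F$ averages a function of $k$ points with second moment $1$ over the $k$-subsets of $2k$ points. Hence $\sum_i2^iv_i\le1$.

The differences in $\Delta$ annihilate $F_S$ unless $S\supseteq[j]$. Each remaining component produces $2^j$ terms, and all these terms are orthogonal. Using symmetry and $\binom ij\le2^i$, we obtain

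$$E_0\Delta^2=2^j\sum_{S\supseteq[j]}E_0F_S^2=2^j\sum_i\frac{\binom ij}{\binom\nu j}v_i\le\frac{2^j}{\binom\nu j}.\tag{6}$$

In (6), both $z$ and $Z$ are random.

Now fix $z$. Its positions cut $J$ into intervals $J_0,\dots,J_j$, with relative lengths $u_0,\dots,u_j$. Let $c=(c_0,\dots,c_j)$ count the points of $Z$ in these intervals, and let $\pi_z$ be its multinomial law. Let $O$ consist of $c$ and the word of $Z$.

Given $O$, the assignment of the indices of $Z$ to ranks is uniform, under both the true law and the law with fair signs. Averaging $\Delta$ over this assignment therefore gives the same function $\bar\Delta(O,w)$ under both laws, where $w$ is the word of $z$. By symmetry, this function does not depend on how the points of $z$ are indexed. Inequality (1) gives

$$\langle f,g_j(z)\rangle^2\le X(z)\,E_0[\bar\Delta^2\mid z],\qquad X(z)\triangleq\sum_c\pi_z(c)\prod_{i=0}^j\big(1+\chi_{c_i}(J_i)\big).\tag{7}$$

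The expression defining $X(z)$ is nondecreasing in the number of points. Replace that number by a $\mathrm{Poi}(\nu)$ variable, which is at least $\nu$ with probability at least $1/2$. The counts become independent, and (3) yields

$$X(z)\le2\prod_{i=0}^jA(J_i,\nu/|J|)\le2\Lambda^{j+1}.\tag{8}$$

When $z$ is also random under $E_0$, the pair $(c,w)$ is uniform on a set of size $2^j\binom{\nu+j}j$. The word of $Z$ is uniform and independent of this pair, whether $z$ is fixed or random. Consequently,

$$E_0[\bar\Delta^2\mid z]\le R(z)E_0\bar\Delta^2\le R(z)E_0\Delta^2,\qquad R(z)\triangleq2^j\binom{\nu+j}j\max_c\pi_z(c).\tag{9}$$

Combine (6)–(9), take the supremum over $f$ for each $z$, and then average over $z$. This gives

$$\operatorname{tr}\Sigma_j\le(2\Lambda)^{j+1}E\,R(z).\tag{10}$$

A multinomial vector is a vector of independent Poisson variables conditioned on their sum. Every atom of $\mathrm{Poi}(\mu)$ has mass at most $\mu^{-1/2}$, and $P(\mathrm{Poi}(\nu)=\nu)\ge1/(e\sqrt\nu)$. Hence

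$$\max_c\pi_z(c)\le e\,\nu^{-j/2}\prod_{i=0}^ju_i^{-1/2}.$$

Under the true law, $(u_0,\dots,u_j)$ is uniform on the simplex, so

$$E\prod_{i=0}^ju_i^{-1/2}=\frac{j!\,\pi^{(j+1)/2}}{\Gamma((j+1)/2)}.$$

Since $j!\binom{\nu+j}j\le(2\nu)^j$ and $\Gamma((j+1)/2)\ge0.88$, we get $ER(z)\le6(8\sqrt\nu)^j$. Substitution in (10) proves (5).

**The variance.** For a positive semidefinite operator, the squared Hilbert–Schmidt norm is at most the product of the operator norm and the trace. The operator $\mathcal T$ is a contraction. Thus (4) and (5) show that $\Sigma\triangleq\operatorname{Cov}(\mathcal Th_M)$ satisfies

$$\|\Sigma\|_{\rm HS}\le5\Lambda\sum_{j\ge1}\Big(\frac{4\sqrt\Lambda\,\nu^{5/4}}M\Big)^j\le\frac{40\Lambda^{3/2}\nu^{5/4}}M,$$

provided that $M\ge8\sqrt\Lambda\,\nu^{5/4}$. Let $\bar h=E\mathcal Th_M$, so $\|\bar h\|^2\le2\Lambda$. By independence,

$$\operatorname{Var}U_k=2\langle\bar h,\Sigma\bar h\rangle+\|\Sigma\|_{\rm HS}^2\le4\Lambda\|\Sigma\|_{\rm HS}+\|\Sigma\|_{\rm HS}^2.$$

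The claim follows for a sufficiently large $C_\Lambda$. $\blacksquare$

## Appendix C: Proof of Theorem 3

If a test separates $P$ from $Q$ with both errors at most $\delta\le1/3$, then (1) gives

$$1+\chi^2(P\|Q)\ge(1-\delta)^2/\delta\ge e^{L/4}.\tag{11}$$

Let $G=\lceil600L\rceil$.

Suppose first that $n<160000G$, so $n\asymp L$. Let $p$ and $q$ be uniform on $[0,1]$ and $[1,2]$. Rejecting only when all $+1$ labels come first gives power $1$ and level $\binom{2n}n^{-1}\le2^{-n}\le\delta$. Take the null in which both distributions are uniform on $[0,2]$. At sample size $N$, we have $1+\chi^2=4^N$. By (11), $N\ge L/(4\log4)$, which proves this case.

**The family.** Otherwise, define

$$b=\Big\lfloor\sqrt{n/(160000G)}\Big\rfloor,\quad m=(200b)^2,\quad\ell=200\sqrt m,\quad T=2mG,\quad\varepsilon=\frac{20}{\sqrt m}.$$

Then $m=b\ell$, $T\le n/2$, $m\asymp n/L$ and $\varepsilon\le1/10$. The interval $[0,T)$ consists of $K=2bG$ cells of length $\ell$. For signs $s_0,\dots,s_{K-1}$, let

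$$\phi_s(x)=s_{\lfloor x/\ell\rfloor}\sin(2\pi x/\ell),$$

where $s_i=1$ for all other integers $i$. This function is $(2\pi/\ell)$-Lipschitz. Let $p_s$ and $q_s$ have densities $(1+\varepsilon\phi_s)/T$ and $(1-\varepsilon\phi_s)/T$ on $[0,T)$.

**The oracle.** Draw $\mathrm{Poi}(T)$ labeled points, and accept if their number lies outside $[mG,n]$. This event has probability at most $2e^{-G}$. Otherwise, let $y_1,\dots,y_{mG}$ be the first letters of their word. Define the grid

$$\Psi=\Big\{(\psi_0,\dots,\psi_{G-1})\in\mathbb Z^G:\ \psi_0=0,\ \sum_{i\ge1}|\psi_i-\psi_{i-1}|\le4G\Big\}.$$

Its size is at most $2^G\binom{5G}G\le2^{6G}$. For $k=im+j$, with $0\le i<G$ and $1\le j\le m$, put $\hat x_k(\psi)=k+\sqrt m\,\psi_i$. The oracle rejects if

$$\max_{\psi\in\Psi}V(\psi)\ge\frac{\varepsilon mG}6,\qquad V(\psi)\triangleq\sum_{k=1}^{mG}y_k\,\phi_s(\hat x_k(\psi)).$$

This is a rank test. Under the null, the letters are independent fair signs. By Hoeffding's inequality, the rejection probability is at most

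$$2^{6G}\exp(-\varepsilon^2mG/72)\le e^{-G}\le\delta.$$

**Its power.** Under $(p_s,q_s)$, the sorted positions $x_k$ form a unit-rate Poisson process. For the analysis, extend the labeled process to $[0,\infty)$, and put $x_0=0$. Consider the offsets

$$\psi_i=\big\lfloor(x_{im}-im)/\sqrt m\big\rfloor.$$

The variables $\xi_i=(x_{im}-x_{(i-1)m}-m)/\sqrt m$ are independent. The Gamma moment generating function gives $Ee^{|\xi_i|}\le2e$. Since $|\psi_i-\psi_{i-1}|\le1+|\xi_i|$,

$$P(\psi\notin\Psi)\le(2e)^Ge^{-3G}\le e^{-G}.$$

For $k=im+j$, the Lipschitz bound gives

$$|\phi_s(x_k)-\phi_s(\hat x_k(\psi))|\le\frac\pi{100}+\min\Big\{2,\frac{2\pi}\ell|x_k-x_{im}-j|\Big\}.$$

Let $d_i$ be the average of the last term over $1\le j\le m$. The $d_i$ are independent, lie in $[0,2]$, and have means at most $\pi/100$. Their average is therefore at most $\pi/100+1/10$, except with probability $e^{-G/200}$.

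Because $\ell$ divides $m$, the sum of $\phi_s(\hat x_k(\psi))^2$ over each segment equals $m/2$. Outside the exceptional event,

$$E[V(\psi)\mid x]=\varepsilon\sum_k\phi_s(x_k)\phi_s(\hat x_k(\psi))\ge\varepsilon mG\Big(\frac12-\frac{2\pi}{100}-\frac1{10}\Big)\ge\frac{\varepsilon mG}3.$$

Given the positions, the labels are independent. Hoeffding's inequality bounds the conditional probability that $V(\psi)<\varepsilon mG/6$ by $e^{-G}$. The total acceptance probability is at most

$$e^{-G/200}+4e^{-G}\le5\delta^3\le\delta.$$

Thus every pair $(p_s,q_s)$ is $(n,\delta)$-distinguishable.

**The universal test.** Let $P$ be the law of $N+N$ observations from $(p_s,q_s)$, with $s$ uniformly random. Let $Q$ be their law when both distributions are uniform on $[0,T)$. For an independent copy $s'$ of $s$,

$$1+\chi^2(P\|Q)=E\Big(1+\frac{\varepsilon^2}{2K}\sum_{i<K}s_is'_i\Big)^{2N}\le\exp\Big(\frac{N^2\varepsilon^4}{2K}\Big).$$

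A test that succeeds on all the pairs separates $P$ from $Q$. By (11),

$$N\ge\varepsilon^{-2}\sqrt{KL/2}=\frac m{400}\sqrt{bGL}\asymp n^{5/4}L^{-1/4}.\qquad\blacksquare$$

## Appendix D: Proof of Theorem 4

We use the parameters of Section 7.

**Sample size and running time.** We have $m\ge1$ and $2^D\le2(4m)^{10/9}$. The number of labeled points used is at most

$$\gamma H+68a_*=O(Bm^{5/4})=O(n^{5/4}L^{-1/4}).$$

The test uses only comparisons and labels. It computes polynomially many statistics (2). A bottom-up pass through the trees finds the largest disjoint family of flagged nodes.

**Accuracy at one node.** For $l<D$, we have $\mu_l>1/2$, so $k_l\le9\mu_l$. Also,

$$a_*\lambda_l=C_*2^{l/8}(\mu_l/2)^{5/4}.$$

Hence $k_l^{5/4}/M_l=O(2^{-l/8}/C_*)$. Choose $C_*$ large enough that the following two statements hold.

- If a node at depth $l$ satisfies (3) with $k=k_l$, then, given that the samples contain enough points, each of its 17 statistics satisfies
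$$P\big(|U_{k_l}-EU_{k_l}|\ge\theta\big)\le2^{-3-l/8}.\tag{12}$$
This follows from Theorem 2 and Chebyshev's inequality.
- If $|J|\ge\lambda_l/2$, then all 34 samples contain at least $M_l$ points of $J$ with probability at least $7/8$. This follows from the Chernoff bound.

Below, we analyze the Poisson samples without the cap in Step 2. The cap can only cause acceptance, and it is exceeded with probability at most $e^{-34a_*/3}\le e^{-5B}$. Given the trees, flags of disjoint nodes are independent.

**The level.** If $p=q$, then $A\equiv1$ and $EU_{k_l}=0$. By (12), a node at depth $l$ is flagged with probability at most

$$2^{17}\big(2^{-3-l/8}\big)^9=2^{-10-9l/8}.$$

There are $B2^l$ nodes at depth $l$, so these probabilities sum to at most $B$. A union bound over disjoint families bounds the rejection probability by

$$\frac{B^{20B}}{(20B)!}\le(e/20)^{20B}\le\delta.$$

For the rest of the proof, let $(p,q)$ be $(n,\delta)$-distinguishable.

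**The total information is large.** A sample of $\mathrm{Poi}(a_0)$ labeled points contains at least $tn$ points of each sign, except with probability $2e^{-tn/4}$. When it does, run the oracle on $t$ random disjoint batches and take the majority. Otherwise, accept.

The majority errs with probability at most $(4\delta(1-\delta))^{t/2}\le\delta^{t/20}$. We thus have a randomized function of the Poisson word that rejects with probability at most $\delta^{t/20}$ under the null, and at least $1/2$ under $(p,q)$. By (1) and $B\le2L$,

$$\log A([0,1],a_0)\ge tL/20-\log4\ge749B.\tag{13}$$

**Most leaves have regular length.** The total length of any $B$ specified leaves is distributed as the $B\gamma$-th order statistic of $\gamma H-1$ uniform points. By the Chernoff bounds, it lies outside $[B/(2H),2B/H]$ with probability at most $2e^{-B\gamma/8}$. There are at most $(e2^D)^B$ choices of $B$ leaves. Therefore, except with probability $2e^{-2B}$, all these totals lie in that range. Fix trees with this property.

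Call a leaf *irregular* if its length lies outside $[1/(2H),2/H]$. Fewer than $B$ leaves are too long, and fewer than $B$ are too short. Their total length is at most $3B/H$. By Lemma 1(b) and $m2^{-D}\le1/4$,

$$\sum_{J\text{ irregular}}\log A(J,a_0)\le3a_02^{-D}\le B.\tag{14}$$

**There are many critical nodes.** Mark every irregular leaf. Also mark every node $J$ at depth $l$ for which $A(J,a_l)>2$. A marked node is *minimal* if none of its proper descendants is marked. Minimal nodes are pairwise disjoint. Call a minimal node *critical* if it is not an irregular leaf, and let $\kappa$ be the number of critical nodes.

A regular leaf satisfies $A(J,a_D)\le e^{\mu_D}<2$, so a critical node is not a leaf. All leaves of a critical node are regular. If its depth is $l$, then

$$\lambda_l/2\le|J|\le2\lambda_l.\tag{15}$$

By Lemma 1(a), an unmarked node at depth $l$ satisfies

$$\log A(J,a)\le a/a_l\qquad\text{for }a\le a_l.\tag{16}$$

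Partition $[0,1]$ into the minimal nodes and the maximal nodes disjoint from them. Each node of the second kind is unmarked. It is either a root or the sibling of a node that contains a minimal node. Each minimal node accounts for at most one such sibling at each depth, and $\sum_{l\ge1}2^{-l/10}<14$.

A critical node has two unmarked children, so its value of $\log A(J,a_0)$ is at most $2$. Lemma 1(b), (14) and (16) now give

$$\log A([0,1],a_0)\le B+14(\kappa+2B)+2\kappa+B=16\kappa+30B.$$

Together with (13), this shows that $\kappa\ge40B$.

**Critical nodes satisfy (3).** Let $J$ be critical, at depth $l$. By (15) and $k_l\le9\mu_l$,

$$2k_l/|J|\le72a_l\le2^7a_l=a_{l+70}.$$

It therefore suffices to show that $\log A(J',a_{l+70})\le2^{71}$ for every interval $J'\subseteq J$.

If $l+70>D$, then $\mu_l\le2^{63}\mu_D\le2^{62}$. Lemma 1(b) gives $\log A(J',a_{l+70})\le2^7\mu_l\le2^{69}$.

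Otherwise, partition $J'$ into at most $2^{70}$ nodes at depth $l+70$, at most two nodes at each greater depth, and at most two pieces of leaves. All these nodes are unmarked. Each piece of a leaf contributes at most $2a_{l+70}\lambda_D\le1/2$, by Lemma 1(b). Using (16),

$$\log A(J',a_{l+70})\le2^{70}+2\sum_{i\ge1}2^{-i/10}+1\le2^{71}.$$

**The power.** A critical node has $A(J,a_l)>2$ and $k_l\ge5a_l|J|+1$. Lemma 1(c) gives $\chi_{k_l}(J)\ge1/2$. By Theorem 2,

$$EU_{k_l}\ge\frac1{32\Lambda^2}=2\theta.$$

By (12), (15) and the choice of $C_*$, the node is flagged with probability at least $7/8-2^{-10}>3/4$.

Choose $40B$ critical nodes. Their flags are independent, so Hoeffding's inequality shows that at least $20B$ are flagged, except with probability $e^{-5B}$. Adding the failure probabilities for the trees and the cap, the acceptance probability is at most

$$2e^{-2B}+2e^{-5B}\le2\delta^2+2\delta^5\le\delta.\qquad\blacksquare$$
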